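# HOW A LINEAR FUNCTIONAL OF A DIRICHLET PROCESS DEPENDS ON THE TOTAL MASS

Claude

*Autonomous unpublished manuscript*

Let $P$ be a Dirichlet process with parameter $\theta\alpha_0$, where $\alpha_0$ is a fixed probability measure, and let $Z$ be real-valued with $\int\ln(1+|Z|)\,d\alpha_0<\infty$. We show that the distribution of $\int Z\,dP$ is a Beta$(\theta,1)$ mixture of probability measures that do not depend on $\theta$. Thus $\int Z\,dP$ carries no more information about $\theta$ than one exponential observation, and this bound is sharp. For nondegenerate $Z$ we then determine which quantiles of $\int Z\,dP$ can be the same for all $\theta$. The median is so if and only if $Z$ is symmetrically distributed. Unless $Z$ is Cauchy, the levels of such quantiles form a finite, possibly empty, arithmetic progression.

*AMS subject classifications.* Primary 60G57; secondary 60E05, 62E10, 62B15.

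*Key words and phrases.* Dirichlet process, random mean, total mass, complete monotonicity, Cauchy distribution.

## 1. Introduction and summary.

Let $P$ be a Dirichlet process (Ferguson, 1973) with parameter $\theta\alpha_0$, where $\alpha_0$ is a probability measure and $\theta>0$ is the total mass. Let $Z$ be a real-valued measurable function with distribution $Q$ under $\alpha_0$. We assume throughout that

$$\int\ln(1+|\xi|)\,dQ(\xi)<\infty. \tag{1.1}$$

This is the condition for the random variable (rv) $M_\theta=\int Z\,dP$ to exist (Feigin and Tweedie, 1989). For integrable nondegenerate $Z$, Hannum, Hollander and Langberg (1981) showed that $\Pr\{M_\theta\le x\}=\Pr\{T^x\le0\}$, where $T^x$ has characteristic function (cf)

$$\exp\Big\{-\theta\int\ln[1-it(\xi-x)]\,dQ(\xi)\Big\}. \tag{1.2}$$

They deduced that $M_\theta$ is symmetric when $Q$ is. The mass enters (1.2) only as an exponent, and in the symmetric case it does not affect the median at all. We ask how much the distribution of $M_\theta$ can change with $\theta$, and which of its quantiles can stay in place. The process itself is very sensitive to $\theta$: if $\alpha_0$ is nonatomic, $P$ determines $\theta$ almost surely (Korwar and Hollander, 1973).

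Cifarelli and Regazzini (1990) found the distribution function (df) of $M_\theta$. Lijoi and Regazzini (2004) proved that symmetry of $M_\theta$ implies symmetry of $Q$. Yamato (1984) showed that a Cauchy $Q$ is reproduced for every $\theta$. Converses, which assume equality of entire distributions, are given by Lijoi and Regazzini (2004) and Letac and Piccioni (2018). The latter authors also proved that $Ef(M_\theta)$ is nonincreasing in $\theta$ for convex $f$ and integrable $Z$. Perrault et al. (2024) obtained a superadditivity property in $\theta$ for the cumulant generating function.

Our results are the following.

(i) In Theorem 2.3 we construct probability measures $Q_r$, $0\le r<1$, depending only on $Q$, such that for all $\theta>0$ and all Borel sets $A$,

$$\Pr\{M_\theta\in A\}=\int_0^1\theta r^{\theta-1}Q_r(A)\,dr. \tag{1.3}$$

Hence $\theta^{-1}\Pr\{M_\theta\in A\}$ is completely monotone and $\Pr\{M_\theta\in A\}^{1/\theta}$ is nondecreasing (Corollary 2.4). Also, $Ef(M_\theta)$ is completely monotone for every nonnegative convex $Q$-integrable $f$ (Corollary 2.5).

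(ii) Let $Q$ be nondegenerate. Call $x$ a *fixed quantile of level* $q\in(0,1)$ if $\Pr\{M_\theta>x\}=q$ for all $\theta>0$. Theorem 3.3 finds all $Q$ with a given fixed quantile. In particular, a fixed median forces symmetry.

(iii) Theorem 3.4 finds all possible sets of levels of fixed quantiles. Three fixed quantiles force $Q$ to be Cauchy when the gaps between their levels are incommensurable, and not otherwise.

(iv) In (ii) and (iii) it suffices to use an increasing sequence of masses with $\sum1/\theta_n=\infty$ (Lemma 3.2). Theorem 3.5 shows that, under (1.1) alone, this condition cannot be weakened for the median.

The closest precedent for (1.3) is in Kwaśnicki (2019). His Theorem 1.1 implies that, for a Lévy process $X_t$ with completely monotone jumps, $t^{-1}\Pr\{X_t>0\}$ is the Laplace transform of a function with values in $[0,1]$. Applied to $T^x$, this gives (1.3) for half-lines, with some function of $(r,x)$ in place of $Q_r(x,\infty)$. We show that this function is the tail of a probability measure. The rays in Section 3 are straight instances of his "spine", after a change of variable. For two-valued $Z$, Corollary 2.4(i) follows from the complete monotonicity of binomial probabilities (Alzer, 2018). Lemma 2.1 is the subordination construction for free convolution powers of Belinschi and Bercovici (2004, 2005), and we include its short proof.

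## 2. The distribution of $\int Z\,dP$ as a function of the total mass.

For $w$ in the upper half-plane $\mathbb C^+$, define

$$L(w)=\int\ln(w-\xi)\,dQ(\xi),\qquad H=e^{L},\qquad G=L',\qquad u=\operatorname{Im}L.$$

Since $0<u<\pi$, the function $H$ maps $\mathbb C^+$ into itself. The function $G$ is the Cauchy transform $\int(w-\xi)^{-1}dQ(\xi)$, and the Schwarz inequality gives

$$\operatorname{Im}\{1/G(w)\}\ge\operatorname{Im}w. \tag{2.1}$$

By a *cone* we mean a set $\{w:\operatorname{Im}w\ge\sigma|w|\}$ with $0<\sigma<1$. In a cone, $\sigma\le|1-\xi/w|\le1+|\xi/w|$. So by dominated convergence,

$$H(w)/w\to1\quad\text{and}\quad wG(w)\to1\qquad\text{as } w\to\infty \text{ in a cone.} \tag{2.2}$$

We use two standard facts (see Bercovici and Voiculescu, 1993, Section 5). An analytic map $F$ of $\mathbb C^+$ into the lower half-plane with $iyF(iy)\to1$ as $y\to\infty$ is the Cauchy transform of a probability measure. Probability measures converge weakly to a probability measure if their Cauchy transforms converge pointwise to its transform.

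The measures $Q_r$ are constructed in two lemmas.

**LEMMA 2.1.** *For $0\le r<1$ and $z\in\mathbb C^+$, the equation*

$$w=z+rH(w) \tag{2.3}$$

*has exactly one solution $w=\omega_r(z)$ in $\mathbb C^+$. It is analytic in $z$, and continuous in $r$ and under locally uniform convergence of $H$. Moreover $\omega_r(iy)/(iy)\to1/(1-r)$ as $y\to\infty$.*

PROOF. The map $f(w)=z+rH(w)$ sends $\mathbb C^+$ into $\{\operatorname{Im}w\ge\operatorname{Im}z\}$. Suppose it has no fixed point. By the Denjoy–Wolff theorem (Shapiro, 1993, Chapter 5) its iterates converge to a boundary point, which must be $\infty$. Wolff's lemma then gives $\operatorname{Im}f(w)\ge\operatorname{Im}w$ for all $w$. This contradicts $f(iy)/(iy)\to r<1$.

Since $f$ is not onto, the Schwarz lemma shows that the fixed point is unique and that $|f'|<1$ there. Analyticity follows from the implicit function theorem, and continuity from Hurwitz's theorem and uniqueness.

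Finally, $v-i-rH(yv)/y\to(1-r)v-i$ locally uniformly in $v\in\mathbb C^+$ as $y\to\infty$. By Hurwitz's theorem its zero $\omega_r(iy)/y$ tends to $i/(1-r)$. □

**LEMMA 2.2.** *For $0\le r<1$ there is a probability measure $Q_r$ with Cauchy transform*

$$G_r(z)=\frac{d}{dz}L(\omega_r(z)). \tag{2.4}$$

*It is weakly continuous in $r$ and under locally uniform convergence of $L$. For real $x$ put $\bar Q_r(x)=Q_r(x,\infty)+\frac12Q_r\{x\}$. Then:*

(i) *$u(\omega_r(x+iy))\to\pi\bar Q_r(x)$ as $y\downarrow0$.*

(ii) *If $w\in\mathbb C^+$ satisfies $w=x+rH(w)$, then $\pi\bar Q_r(x)=\arg(w-x)$.*

PROOF. Write $\omega=\omega_r(z)$. Since $H'=HG$ and $rH(\omega)=\omega-z$, differentiation of (2.3) gives $\omega'=1/\{1-(\omega-z)G(\omega)\}$. Therefore

$$1/G_r(z)=z+\{1/G(\omega)-\omega\}. \tag{2.5}$$

By (2.1) the right side lies in $\mathbb C^+$. By (2.2) and Lemma 2.1 it equals $iy+o(y)$ at $z=iy$, as $y\to\infty$. This gives $Q_r$. Continuity follows from (2.5) and Lemma 2.1.

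The functions $u(\omega_r(z))$ and $\int\arg(z-\xi)\,dQ_r(\xi)$ are both imaginary parts of primitives of $G_r$. Both tend to $\pi/2$ as $z=iy\to\infty$, so they are equal. Bounded convergence now gives (i).

For (ii), the function $v\mapsto v-rH(v)$ is nonconstant, hence open, and takes the value $x$ at $w$. By uniqueness in Lemma 2.1, $\omega_r(x+iy)\to w$ as $y\downarrow0$. Thus $\pi\bar Q_r(x)=u(w)=\arg H(w)=\arg(w-x)$. □

We can now prove the main representation.

**THEOREM 2.3.** *If $Q$ satisfies* (1.1), *then* (1.3) *holds for all $\theta>0$ and all Borel sets $A$.*

PROOF. First let $Z$ be bounded, and let $m_k=\int\xi^k\,dQ$. Define polynomials $c_k$ by

$$\exp\Big\{\theta\sum_{l\ge1}m_ls^l/l\Big\}=\sum_{k\ge0}c_k(\theta)s^k.$$

For $k\ge1$, the degree of $c_k$ is at most $k$, and $c_k(\theta)=\theta m_k/k+O(\theta^2)$ at $0$. By (1.2), $E(T^0)^k=k!\,c_k(\theta)$. By the gamma representation of $P$, the rv $T^0$ is distributed as the product of $M_\theta$ and an independent gamma rv with shape $\theta$. Hence

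$$EM_\theta^k=\frac{k!\,c_k(\theta)}{\theta(\theta+1)\cdots(\theta+k-1)}.$$

This rational function is bounded at infinity and equals $m_k$ at $0$. Its only possible poles are simple ones at $-j$, $1\le j\le k-1$, with residues

$$a_{kj}=\frac{(-1)^j\,k!\,c_k(-j)}{j!\,(k-1-j)!}.$$

Consequently

$$EM_\theta^k=m_k-\sum_{j=1}^{k-1}\frac{a_{kj}}{j}\,\frac{\theta}{\theta+j}. \tag{2.6}$$

We next compute the moments of $Q_r$. For large $|w|$, $H$ extends analytically, and $H(w)^j=w^j\sum_lc_l(-j)w^{-l}$. The function $w-rH(w)=(1-r)w+O(1)$ is univalent near $\infty$ and real on the real axis, so its inverse extends $\omega_r$. Thus $G_r$ is analytic near $\infty$ and real on the real axis there, and $Q_r$ has compact support. For a polynomial $f$, the substitution $z=w-rH(w)$ gives

$$\int f\,dQ_r=\frac1{2\pi i}\oint f(z)G_r(z)\,dz=\frac1{2\pi i}\oint f(w-rH(w))\,\frac{H'(w)}{H(w)}\,dw, \tag{2.7}$$

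where the contours are large circles. For $1\le j\le k$, integration by parts gives

$$\frac1{2\pi i}\oint w^{k-j}H^{j-1}H'\,dw=-\frac{k-j}{j}\,c_k(-j).$$

Taking $f(z)=z^k$ in (2.7) and expanding, we obtain

$$\int\xi^k\,dQ_r(\xi)=m_k-\sum_{j=1}^{k-1}\frac{a_{kj}}{j}\,r^j. \tag{2.8}$$

Since $\int_0^1\theta r^{\theta-1}r^j\,dr=\theta/(\theta+j)$, equations (2.6) and (2.8) show that the two sides of (1.3) have the same moments. As $M_\theta$ is bounded, they are equal.

In general, let $Z_n=Z1_{\{|Z|\le n\}}$. By (1.1) and dominated convergence, $\int Z_n\,dP\to M_\theta$ almost surely, and the corresponding functions $L_n$ converge locally uniformly to $L$. Integrate a bounded continuous function against both sides of (1.3) for $Z_n$, and let $n\to\infty$ using Lemma 2.2. □

As an illustration, let $Q$ be the arcsine law on $[-1,1]$. Then $H(w)=\frac12(w+\sqrt{w^2-1})$, so $w=H+1/(4H)$ and (2.3) reads $z=(1-r)H+1/(4H)$. Hence $G_r(z)=\{z^2-(1-r)\}^{-1/2}$. Thus $M_\theta$ is distributed as $(1-U^{1/\theta})^{1/2}X$, with $U$ uniform on $(0,1)$ and $X\sim Q$ independent. This agrees with the known symmetric beta law (Letac and Piccioni, 2018, Section 2).

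With $r=e^{-\lambda}$, Theorem 2.3 says that $M_\theta$ can be simulated from one exponential observation $\lambda$ of rate $\theta$, without knowledge of $\theta$. So $M_\theta$ is no more informative than $\lambda$ in the sense of Blackwell (1953).

**COROLLARY 2.4.** *Assume* (1.1), *and let $A$ be a Borel set.*

(i) *The function $\theta^{-1}\Pr\{M_\theta\in A\}$ is completely monotone on $(0,\infty)$.*

(ii) *If $\theta<\theta'$ and $p=\Pr\{M_\theta\in A\}$, then*

$$p^{\theta'/\theta}\le\Pr\{M_{\theta'}\in A\}\le1-(1-p)^{\theta'/\theta}. \tag{2.9}$$

*Neither bound can be improved uniformly in $Q$ and $A$.*

PROOF. Part (i) is (1.3) with $r=e^{-\lambda}$. For (ii), put $c=p^{1/\theta}$ and observe that

$$\{Q_r(A)-1_{\{r<c\}}\}\{r^{\theta'-\theta}-c^{\theta'-\theta}\}\ge0.$$

Integration against $\theta r^{\theta-1}dr$ gives $\Pr\{M_{\theta'}\in A\}\ge c^{\theta'}$. The upper bound follows by taking complements.

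For sharpness, let $Q\{1\}=\varepsilon=1-Q\{0\}$, so that $M_\theta$ is Beta$(\varepsilon\theta,(1-\varepsilon)\theta)$. As $\varepsilon\to0$,

$$EM_\theta^{\varepsilon k}=\frac{\Gamma(\varepsilon\theta+\varepsilon k)\,\Gamma(\theta)}{\Gamma(\varepsilon\theta)\,\Gamma(\theta+\varepsilon k)}\to\frac{\theta}{\theta+k}.$$

Thus $-\varepsilon\ln M_\theta$ converges in law to an exponential rv of rate $\theta$. Both bounds are attained in the limit by half-lines. □

By (2.9), $\theta^{-1}\ln\Pr\{M_\theta\in A\}$ never exceeds its limit as $\theta\to\infty$. For bounded $Z$, the large deviation upper bound for $M_\theta$ (Ganesh and O'Connell, 2000) therefore holds at every $\theta$, for every closed set, with no prefactor. For half-lines this was known; see Perrault et al. (2024).

The next result strengthens the convex order theorem of Letac and Piccioni (2018) for real-valued $Z$.

**COROLLARY 2.5.** *Assume* (1.1), *and let $f$ be a nonnegative convex function on the real line with $\int f\,dQ<\infty$. Then $Ef(M_\theta)$ is completely monotone in $\theta$.*

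PROOF. First let $Z$ be bounded. The function $H\circ\omega_r$ maps $\mathbb C^+$ into itself, and near $\infty$ it is meromorphic and real on the real axis. Its Nevanlinna representation is therefore $az+b+\int(\xi-z)^{-1}d\nu_r(\xi)$, with $\nu_r\ge0$ finite and compactly supported. For a polynomial $g$, differentiate (2.7) and integrate by parts to get

$$\frac{d}{dr}\int g\,dQ_r=\frac1{2\pi i}\oint g''(z)H(\omega_r(z))\,dz=-\int g''\,d\nu_r.$$

On any compact interval, $f$ is a uniform limit of polynomials $g$ for which $g''$ is the square of a real polynomial. Hence $\psi(\lambda)=\int f\,dQ_{e^{-\lambda}}$ is nonnegative and nondecreasing. By (1.3),

$$Ef(M_\theta)=\psi(0+)+\int_{(0,\infty)}e^{-\theta\lambda}\,d\psi(\lambda),$$

which is completely monotone.

In general, Jensen's inequality gives $f(\int Z_n\,dP)\le f(0)+\int f(Z)\,dP$, and the right side is integrable. So $Ef(M_\theta)$ is a finite pointwise limit of completely monotone functions. □

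## 3. Quantiles of $\int Z\,dP$ that do not depend on the total mass.

In this section $Q$ is nondegenerate and satisfies (1.1). The bounded harmonic function $u(w)=\int\arg(w-\xi)\,dQ(\xi)$ has boundary value $\pi Q(y,\infty)$ at every real $y$ that is not an atom, so it determines $Q$. We use the fact that a bounded harmonic function on a half-plane or sector is determined by its boundary limits off a countable set. Two lemmas identify the fixed quantiles with straight level lines of $u$.

**LEMMA 3.1.** *The df of $M_\theta$ is continuous, and is strictly increasing where its values lie in $(0,1)$.*

PROOF. Choose $c$ with $0<Q(c,\infty)<1$. Splitting $P$ according to whether $Z>c$ gives $M_\theta=WM'+(1-W)M''$. Here $W,M',M''$ are independent, $W$ is a beta rv, and $M''\le c<M'$. Given $M'$ and $M''$, the rv $M_\theta$ has a positive density on $(M'',M')$. This gives continuity.

If $x_1<x_2$ and the df lies in $(0,1)$ at both points, then the independent events $\{M''\le x_1\}$ and $\{M'>x_2\}$ have positive probability. Hence $\Pr\{x_1<M_\theta<x_2\}>0$. □

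**LEMMA 3.2.** *Let $x$ be real, $0<q<1$, and $0<\theta_1<\theta_2<\cdots$ with $\sum1/\theta_n=\infty$. The following are equivalent:*

(a) *$\Pr\{M_{\theta_n}>x\}=q$ for all $n$;*

(b) *$x$ is a fixed quantile of level $q$;*

(c) *$u=\pi q$ on the ray $\{x+te^{i\pi q}:t>0\}$.*

PROOF. We first note that, as $w-x$ varies in a cone,

$$\Big|\frac{H(w)}{w-x}\Big|\to1\ \text{ as } w\to\infty,\qquad \Big|\frac{H(w)}{w-x}\Big|\to\infty\ \text{ as } w\to x. \tag{3.1}$$

The first limit is (2.2). The second follows from Fatou's lemma, since $\ln|(w-\xi)/(w-x)|$ is bounded below and tends to $\infty$ for every $\xi\ne x$. Also, by Lemma 3.1 and (1.3),

$$\Pr\{M_\theta>x\}=\int_0^1\theta r^{\theta-1}\bar Q_r(x)\,dr. \tag{3.2}$$

Assume (c). On the ray, $(w-x)/H(w)$ is positive and continuous, and by (3.1) it takes every value $r\in(0,1)$. Lemma 2.2(ii) gives $\bar Q_r(x)=q$ for all such $r$, and (b) follows. Clearly (b) implies (a).

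Assume (a). The function $\int_0^1r^{\theta-1}\{\bar Q_r(x)-q\}\,dr$ is bounded and analytic for $\operatorname{Re}\theta>\theta_1/2$. Its zeros $\theta_n$ violate the Blaschke condition, so it vanishes identically. Hence $\bar Q_r(x)=q$ for almost every $r$.

Fix such an $r\in(0,1)$, put $z=x+iy$ and $\omega=\omega_r(z)$, and let $y\downarrow0$. By (2.3) and Lemma 2.2(i), $\arg(\omega-z)=u(\omega)\to\pi q$. Thus $\omega-x=iy+(\omega-z)$ stays in a cone. The ratio

$$\Big|\frac{H(\omega)}{\omega-x}\Big|=\frac{|\omega-z|}{r\,|\omega-x|}$$

is at most $1/r$, and it tends to $1/r$ along any sequence on which $\omega\to\infty$. By (3.1), neither $x$ nor $\infty$ is a limit point of $\omega$.

So $\omega$ has a limit point $w_r\in\mathbb C^+$. It satisfies $w_r=x+rH(w_r)$ and $\arg(w_r-x)=u(w_r)=\pi q$. Different values of $r$ give different points $w_r$. Hence the real-analytic function $u-\pi q$ has uncountably many zeros on the ray, and (c) follows. □

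To describe a single fixed quantile we may assume $q\le\frac12$, replacing $Z$ by $-Z$ if necessary. Put $a=1/(1-q)$. Let $Y_{1/2}=\pm1$ with equal probabilities. For $q<\frac12$, let $Y_q=-1$ with probability $1-q$, and let the remaining mass have density

$$\frac{|\sin\pi a|}{\pi}\;\frac{y^{a-1}}{y^{2a}-2y^a\cos\pi a+1},\qquad y>0. \tag{3.3}$$

These are Boolean stable laws. Arizmendi and Hasebe (2014) computed the transform corresponding to $\theta=1$ for scale mixtures of positive Boolean stable laws.

**THEOREM 3.3.** *Let $0<q\le\frac12$. Then $x$ is a fixed quantile of level $q$ if and only if $Q$ is the distribution of $x+SY_q$ for some rv $S\ge0$ independent of $Y_q$. In particular:*

(i) *$x$ is a fixed median if and only if $Q$ is symmetric about $x$.*

(ii) *If $Q$ has finite variance, it has no fixed quantile of level other than $\frac12$.*

PROOF. Take $x=0$ and write $v_Q(w)=u(w)-\arg w$. By Lemma 3.2, the condition is that $v_Q=0$ on the ray $\arg w=\pi q$. Consider

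$$v(w)=a^{-1}\arg\{1+(e^{-i\pi q}w)^{-a}\}.$$

The power has argument in $(-\pi,\pi(a-1))$, so $v$ is bounded and harmonic on $\mathbb C^+$. It vanishes on the ray. For $y>0$, $y\neq1$, its boundary value at $-y$ is $-\pi(1-q)1_{\{y<1\}}$. Its boundary value at $y$ is $a^{-1}\arg\{y^a+e^{i\pi(a-1)}\}$, which equals $\pi\Pr\{Y_q>y\}$; for $q<\frac12$ this is seen by differentiation. Thus $v$ is the function $v_Q$ belonging to the law of $Y_q$. The function belonging to $SY_q$ is $E[v(w/S);S>0]$, which also vanishes on the ray. This proves sufficiency.

Conversely, let $v_Q=0$ on the ray. Letting $w\to0$ along it gives $(1-q)Q(0,\infty)=qQ(-\infty,0)$, whence $Q(-\infty,0)\le1-q$. We may therefore define $S\ge0$ by

$$\Pr\{S>y\}=Q(-\infty,-y)/(1-q),\qquad y\ge0.$$

The law $Q'$ of $SY_q$ agrees with $Q$ on $(-\infty,0)$. So the bounded harmonic function $v_Q-v_{Q'}$ vanishes on both sides of the sector $\pi q<\arg w<\pi$. It then vanishes in the sector, and hence in $\mathbb C^+$. Thus $Q=Q'$.

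Statement (i) is the case $q=\frac12$. For $q<\frac12$ we have $a<2$ and, by (3.3), $E|Y_q|^a=\infty$. Since $\Pr\{S>0\}>0$, this gives (ii). □

We now consider all the fixed quantiles together.

**THEOREM 3.4.** *Let $\Lambda$ be the set of levels of the fixed quantiles of a nondegenerate $Q$ satisfying* (1.1).

(i) *If $Q$ is Cauchy, then $\Lambda=(0,1)$. Otherwise $\Lambda$ is empty, or*

$$\Lambda=(q+d\mathbb Z)\cap(0,1)\quad\text{for some } 0<q<1,\ 0<d\le1. \tag{3.4}$$

(ii) *If $\Lambda$ has at least two elements, the fixed quantiles coincide with the corresponding quantiles of a single Cauchy distribution. If $b$ is its scale, then $yQ(y,\infty)$ and $yQ(-\infty,-y)$ tend to $b/\pi$ as $y\to\infty$. In particular, an integrable $Z$ has at most one fixed quantile.*

(iii) *Every set listed in* (i) *occurs.*

PROOF. The Cauchy law with location $\ell$ and scale $b$ has $u(w)=\arg(w-w_0)$, where $w_0=\ell-ib$. By Lemma 3.2 all its quantiles are fixed. If $\Lambda$ has one element, (3.4) holds with $d=1$.

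Suppose now that $x_1<x_2$ are fixed quantiles. By Lemma 3.1 their levels satisfy $q_1>q_2$. The lines containing their rays therefore meet at a point $w_0=\ell-ib$ with $b>0$. Put

$$w-w_0=\rho e^{i\phi},\qquad V(w)=u(w)-\phi,\qquad\beta=1/(q_1-q_2)>1.$$

The function $V$ is bounded and harmonic on $\mathbb C^+$, and vanishes on both rays.

Take $\rho_0>\max_j|x_j-w_0|$. The region $\{\rho>\rho_0,\ \pi q_2<\phi<\pi q_1\}$ lies in $\mathbb C^+$, and $\rho^{-\beta}e^{-i\beta(\phi-\pi q_2)}$ maps it conformally onto a half-disc. In the new variable $V$ vanishes on the diameter, except possibly at the center. Reflect across the diameter. The singularity at the center is removable because $V$ is bounded. Hence there are real numbers $b_k$ such that

$$V(w)=\sum_{k\ge1}b_k\,\rho^{-k\beta}\sin\{k\beta(\phi-\pi q_2)\}. \tag{3.5}$$

The series defines a harmonic function on the connected set $\{w\in\mathbb C^+:\rho>\rho_0\}$, so (3.5) holds on all of this set. In particular, $V=O(\rho^{-\beta})$ uniformly as $\rho\to\infty$.

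Let $x$ be any fixed quantile, of level $q$. Along $w=x+te^{i\pi q}$ we have, as $t\to\infty$,

$$-V(w)=\phi-\pi q=t^{-1}\operatorname{Im}\{(x-w_0)e^{-i\pi q}\}+O(t^{-2}).$$

Since $\beta>1$, the coefficient of $t^{-1}$ is zero. Thus $\arg(x-w_0)=\pi q$, so $x$ is the corresponding quantile of the Cauchy law with location $\ell$ and scale $b$. Taking boundary values in (3.5) gives $\pi Q(y,\infty)=\arg(y-w_0)+O(|y|^{-\beta})$ as $y\to\pm\infty$. This proves (ii).

We have shown that the ray of every fixed quantile lies on a line through $w_0$. So $q\in\Lambda$ if and only if $V=0$ on $\{\phi=\pi q\}\cap\mathbb C^+$. By (3.5) and real analyticity, this holds if and only if

$$k\beta(q-q_2)\in\mathbb Z\quad\text{whenever } b_k\ne0.$$

If all the $b_k$ vanish, then $u=\arg(w-w_0)$ and $Q$ is Cauchy. Otherwise let $n$ be the greatest common divisor of $\{k:b_k\ne0\}$. Then (3.4) holds with $q=q_2$ and $d=1/(n\beta)$. This proves (i).

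For (iii), an asymmetric $Q$ with finite variance has $\Lambda$ empty, by Theorem 3.3. The integrable rv's $\pm Y_q$ give all one-point sets, by (ii).

Suppose that the set in (3.4) has at least two points, and put $\gamma=1/d>1$. Define $Q$ by

$$\pi Q(\cot\phi,\infty)=\phi-\gamma^{-1}(\sin\phi)^{\gamma}\sin\{\gamma(\phi-\pi q)\},\qquad0<\phi<\pi. \tag{3.6}$$

The right side runs from $0$ to $\pi$. Its derivative is $1-(\sin\phi)^{\gamma-1}\sin\{\phi+\gamma(\phi-\pi q)\}$, which lies in $[0,2]$. So $Q$ is a probability measure with density at most twice the standard Cauchy density, and (1.1) holds. With $w+i=\rho e^{i\phi}$, comparison of boundary values gives

$$u(w)=\phi-\gamma^{-1}\rho^{-\gamma}\sin\{\gamma(\phi-\pi q)\}.$$

By Lemma 3.2, every level in (3.4) is fixed, and the corresponding lines pass through $w_0=-i$. The criterion above shows that there are no other levels. □

For example, if the levels $0.1$ and $0.2$ are fixed, then all the deciles are fixed, and $Q$ is symmetric by Theorem 3.3. It need not be Cauchy. If the levels $\frac14$, $\frac12$ and $1/\sqrt2$ are fixed, then $Q$ is Cauchy. In general, a set of fixed levels forces $Q$ to be Cauchy exactly when it lies in no arithmetic progression.

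By Lemma 3.2 these conclusions hold if the quantiles are known to agree only for integer masses, or only for prime masses. Our last result shows that the divergence of $\sum1/\theta_n$ is needed. The distribution constructed may have very heavy tails.

**THEOREM 3.5.** *Let $0<\theta_1<\theta_2<\cdots$ with $\sum1/\theta_n<\infty$. There are a nondegenerate $Q$ satisfying* (1.1) *and an $\varepsilon>0$ such that, for all $\theta>0$,*

$$\Pr\{M_\theta>0\}=\frac12+\frac{\varepsilon\,\theta}{\pi(1+\theta)^3}\prod_n\frac{\theta_n-\theta}{\theta_n+\theta}. \tag{3.7}$$

*Thus $M_\theta$ has median $0$ exactly at the masses $\theta_n$, and $Q$ is not symmetric about $0$.*

PROOF. We construct $Q$ so that $\bar Q_{e^{-\lambda}}(0)=\frac12+\varepsilon h(\lambda)/\pi$ for a suitable function $h$.

*Step 1: the function $h$.* Let $\Pi(\theta)$ be the product in (3.7). Since $|\Pi|\le1$ on the right half-plane, $(1+\theta)^{-3}\Pi(\theta)$ is the Laplace transform of a real function $h$, with $h$ and $h'$ bounded on $(0,\infty)$.

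Put $s=\frac12\min(1,\theta_1)$, and consider the contour $\{-s+te^{\pm3\pi i/4}:t\ge0\}$. On it, and between it and the imaginary axis, $|\theta_n+\theta|$ is at least a constant times $\theta_n+|\theta|$. In this region, therefore,

$$\ln|\Pi(\theta)|\le\sum_n\frac{2\theta_n|\operatorname{Re}\theta|}{|\theta_n+\theta|^2}=o(1)\,|\operatorname{Re}\theta|\qquad\text{as }|\theta|\to\infty.$$

So the Laplace inversion integral may be moved to this contour. It follows that $h$ extends analytically to $|\arg\lambda|<\pi/4$, and that

$$|h(\lambda)|+|h'(\lambda)|=O(e^{-s\operatorname{Re}\lambda})\qquad\text{for }\operatorname{Re}\lambda\ge2,\ |\operatorname{Im}\lambda|\le1. \tag{3.8}$$

Hence there are a constant $K$ and numbers $1\ge\eta_1\ge\eta_2\ge\cdots>0$ such that $h$ is analytic, with $|h|+|h'|\le K$, within distance $\eta_j$ of $[2^{-j-2},\infty)$.

*Step 2: an auxiliary function.* Choose $\delta_j\downarrow0$ with $0<\delta_j\le\eta_{j+1}/8$. On the strip $\Sigma=\{\tau=t+iy:|y|\le4\}$ define

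$$\Psi_0(\tau)=\sum_{j\ge1}2^{-j}\ln(1+e^{-\delta_j\tau}),\qquad D(t)=-\Psi_0'(t)=\sum_{j\ge1}\frac{2^{-j}\delta_j}{1+e^{\delta_jt}}.$$

The function $D$ is decreasing and integrable at $+\infty$. It satisfies $D\le\delta_1\le\frac18$, and $D(t)\le1/t$ for $t>0$. Since $|\delta_jy|\le\frac12$,

$$|\Psi_0'(\tau)|\le2D(t),\qquad|\Psi_0(\tau)-\Psi_0(t)|\le8D(t). \tag{3.9}$$

If $j$ is the least index with $t\le1/\delta_j$, then $\Psi_0(t)\ge2^{-j-2}$ and $8D(t)\le\eta_j$. Hence $g=h\circ\Psi_0$ is analytic on $\Sigma$, with $|g|\le K$ and $|g'|\le2KD(t)\le K$.

For $1\le|y|\le4$,

$$\operatorname{sgn}(y)\operatorname{Im}\Psi_0'(\tau)=\sum_j\frac{2^{-j}\delta_je^{\delta_jt}\sin(\delta_j|y|)}{|1+e^{\delta_j\tau}|^2}\ge\frac18\sum_j2^{-j}\delta_j^2e^{-\delta_j|t|}. \tag{3.10}$$

We claim that $|g'\Psi_0'|$ is at most a constant times the last sum. For $t\ge0$ this follows from $|g'\Psi_0'|\le4KD(t)^2$ and Jensen's inequality. For $t\le0$ we have $\Psi_0(t)\ge\delta_1|t|/2$, so (3.8) and (3.9) give $|g'\Psi_0'|=O(e^{-s\delta_1|t|/2})$. Since some $\delta_j$ is below $s\delta_1/2$, the claim follows.

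*Step 3: the measure $Q$.* Let $0<\varepsilon\le1/(2K)$. For $|\operatorname{Im}\zeta|<2$, the map $\tau\mapsto\zeta-i\varepsilon g(\tau)$ is a contraction of $\Sigma$. Its fixed point $\tau(\zeta)$ is analytic in $\zeta$, and $|\tau(\zeta)-\zeta|\le\frac12$. Put $\Psi(\zeta)=\Psi_0(\tau(\zeta))$. Then

$$\Psi'(\zeta)=\frac{\Psi_0'(\tau)}{1+i\varepsilon g'(\tau)},\qquad|\Psi'(\zeta)-\Psi_0'(\tau)|\le2\varepsilon\,|g'(\tau)\Psi_0'(\tau)|.$$

By (3.10) and the claim, we can fix $\varepsilon$ so small that $\pm\operatorname{Im}\Psi'>0$ on the lines $\operatorname{Im}\zeta=\pm\pi/2$.

Let $v(w)=\operatorname{Im}\Psi(\ln w-i\pi/2)$. By (3.9), $|v(w)|\le8D(\ln|w|-\frac12)\le1$. The functions $v(y)$ and $-v(-y)$ decrease to $0$ on $(0,\infty)$. Define

$$Q(y,\infty)=v(y)/\pi,\qquad Q(-\infty,-y)=-v(-y)/\pi,\qquad y>0,$$

and put the remaining mass at $0$. This $Q$ is nondegenerate, and it satisfies (1.1) because $D$ is integrable at $+\infty$. Comparison of boundary values gives $u(w)-\arg w=v(w)$. Hence

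$$L(w)-\ln w=\Psi(\ln w-i\pi/2),$$

since the two sides differ by a constant and both tend to $0$ as $w=iy\to\infty$.

Given $\lambda>0$, choose a real $t$ with $\Psi_0(t)=\lambda$, and put $\zeta=t+i\varepsilon h(\lambda)$. Then $\tau(\zeta)=t$, so $w=ie^{\zeta}\in\mathbb C^+$ satisfies $w=e^{-\lambda}H(w)$. Lemma 2.2(ii) gives $\pi\bar Q_{e^{-\lambda}}(0)=\pi/2+\varepsilon h(\lambda)$. Now (3.7) follows from (3.2). □
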